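# Closing the Case of Symmetric DecPOMDPs: Nested Policy Counting Is Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy counting makes decentralised partially observable Markov decision processes (DecPOMDPs) tractable in the number of agents when the agents form a few partitions of interchangeable members. However, models can be symmetric in many other ways, which raises the question of whether some other symmetry gives tractability where counting does not. In this paper, we prove that none does, provided that counts may be nested. The core is a structure theorem. If each agent has at most $q$ actions and $q$ observations, then the agents can be marked with $36q$ labels so that the label-preserving symmetries are exactly those of a hierarchy of interchangeable teams. It follows that nested policy counting runs in polynomial time whenever any reduction by model automorphisms leaves polynomially many joint policies at each fixed horizon. Further, we show that a symmetry that makes the model compact also makes planning tractable if all agent types are large. Without that condition, this fails under the Exponential Time Hypothesis.

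## 1 Introduction

Systems with very many cooperating agents can only be planned for if the agents resemble each other. In a general decentralised partially observable Markov decision process (DecPOMDP), both the model and the policy space grow exponentially with the number of agents $N$.

Lifting addresses this growth by counting interchangeable objects [17,18]. Braun et al. [5] partition the agents of a DecPOMDP and encode actions and observations as histograms. Their model has polynomial size, but its policy space explodes. Karabulut and Braun [15] count policies instead and obtain a runtime polynomial in $N$ when the other parameters are fixed. Both works assume that any two agents of a partition can be swapped. General automorphisms, which may permute agents, states, actions, and observations together, are studied in [13,22,23]. The partition assumption is thus known to be sufficient, but these works do not say how much it misses.

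A second line of work treats arbitrary symmetry groups through their orbits. Holtzen et al. [11] enumerate orbits for lifted inference. Following Clote and Kranakis [7], Babai et al. [3] use the structure of permutation groups to give invariant Boolean functions circuits of size polynomial in the number of orbits. Babai and Pyber [4] show that a group with few orbits on subsets has a large alternating composition factor, and Falque and Thiéry [10] classify the infinite groups with polynomial orbit growth. Closest to our method is work on labellings that break symmetry, whose stabilisers are trivial [8,9,21], have short orbits, or have restricted composition factors [2,19]. Our goal is to keep the useful symmetry and to determine exactly how it acts.

We make three contributions:

1. a structure theorem showing that every symmetry group becomes a nested counting symmetry after the agents are marked with a number of labels independent of $N$;
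2. a completeness theorem showing that nested policy counting matches every reduction by automorphisms, at the price of two steps of horizon; and
3. a converse to the partition assumption for compact models with large agent types, together with a hardness result for small types.

The comparison throughout is with symmetry alone. Other sources of tractability, such as conditional independence, are outside its scope.

Section 2 fixes notation, and Section 3 introduces nested counting. Section 4 presents the structure and completeness theorems. Section 5 asks when a compact model can still explode, and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

This section recalls DecPOMDPs and describes their symmetries by permutation groups. We write $[k]=\{1,\dots,k\}$.

### 2.1 Decentralised POMDPs

**Definition 1.** A *DecPOMDP* $M$ consists of

- a set $I$ of $N$ agents,
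- a finite state set $S$ with a prior $P_0$,
- a set $A$ of $a\ge2$ local actions and a set $O$ of $o\ge2$ local observations,
- a transition function $T(s',s,\boldsymbol a)$ and a reward function $R(s,\boldsymbol a)$, where $\boldsymbol a\in A^I$, and
- a sensor function $\Omega(\boldsymbol o,s)$, where $\boldsymbol o\in O^I$.

Agents with smaller ranges can be padded with duplicate actions and impossible observations.

For a horizon $\tau$, a local policy maps observation sequences of length less than $\tau$ to actions. There are $p_\tau=a^{(o^\tau-1)/(o-1)}$ local policies. A joint policy $\boldsymbol\pi$ and a sequence $\boldsymbol w=(\boldsymbol o^1,\dots,\boldsymbol o^{\tau-1})$ determine the joint actions $\boldsymbol a^0,\dots,\boldsymbol a^{\tau-1}$. The task is to maximise $U(\boldsymbol\pi)=\sum_{\boldsymbol w}F(\boldsymbol\pi,\boldsymbol w)$, where

$$
F(\boldsymbol\pi,\boldsymbol w)=\sum_{s^0,\dots,s^{\tau-1}}P_0(s^0)\Big(\prod_{t=1}^{\tau-1}T(s^t,s^{t-1},\boldsymbol a^{t-1})\,\Omega(\boldsymbol o^t,s^t)\Big)\sum_{t=0}^{\tau-1}R(s^t,\boldsymbol a^t). \tag{1}
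$$

A forward pass evaluates $F$ with $O(\tau|S|^2)$ look-ups in the model.

### 2.2 Symmetries

A *$k$-labelling* is a map $x:I\to[k]$. Joint actions, joint observations, and joint policies are labellings. A pair $(\boldsymbol\pi,\boldsymbol w)$ is a labelling with $k_\tau=p_\tau o^{\tau-1}$ labels.

A permutation $g$ of $I$ acts on labellings by $(gx)(g(i))=x(i)$. For a permutation group $G$, let $G_x$ be the stabiliser of $x$, and let $r_k(G)$ be the number of orbits on $k$-labellings.

**Definition 2.** The *symmetry group* $G(M)$ consists of the permutations of $I$ that leave $T$, $R$, and $\Omega$ unchanged. Its orbits on $I$ are the *agent types*.

Symmetry reduces the reward table to $r_a(G(M))$ entries per state, and the policy space to $r_{p_\tau}(G(M))$ classes.

The *$q$-closure* $G^{(q)}$ is the group of all permutations $\sigma$ with $\sigma x\in Gx$ for every $q$-labelling $x$. A group is *$q$-closed* if it equals its $q$-closure, as $G^{(q)}$ itself does. A $G$-invariant function of $q$-labellings is also $G^{(q)}$-invariant. Hence $G(M)$ is $q$-closed for $q=\max(a,o)$.

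We also need the more general symmetries of [13,22].

**Definition 3.** An *automorphism* of $M$ consists of permutations $g$ of $I$ and $\gamma$ of $S$ and, for each agent $i$, permutations $\alpha_i$ of $A$ and $\beta_i$ of $O$, which together leave $P_0,T,R,\Omega$ unchanged. Here agent $g(i)$ receives the action $\alpha_i(a_i)$ and the observation $\beta_i(o_i)$.

An automorphism maps $\boldsymbol\pi$ to a joint policy of equal utility, in which agent $g(i)$ follows $\alpha_i\circ\pi_i\circ\beta_i^{-1}$. Let $C_\tau(M)$ be the number of classes of joint policies of horizon $\tau$ under all automorphisms. No reduction by automorphisms leaves fewer policies.

## 3 A Case of Uncounted Symmetries

Consider $n$ interchangeable pairs, each made of a sensing agent and the acting agent it serves. In general, no two agents can be swapped on their own. Every partition is then a singleton, and policy counting leaves all $p_\tau^{2n}$ joint policies. Counting the pairs leaves only $\binom{n+p_\tau^2-1}{n}$.

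Likewise, if interchangeable teams consist of interchangeable members, one can form a histogram for each team and then count the histograms. We first formalise this nesting and then use it for planning.

### 3.1 Hierarchies & Nested Histograms

Let $X_1,\dots,X_n$ be disjoint sets of agents with bijections $\phi_j:X_1\to X_j$, where $\phi_1$ is the identity. For $\theta\in S_n$, the *aligned permutation* $\hat\theta$ maps $\phi_j(i)$ to $\phi_{\theta(j)}(i)$ and fixes all other agents. We call it even or odd according to $\theta$.

**Definition 4.** A *hierarchy*, its group, and the *nested histogram* of a labelling are defined recursively.

- A single agent is a hierarchy. Its group is trivial, and its nested histogram is its label.
- A *list* of hierarchies on disjoint sets is a hierarchy. Its group is the direct product of their groups. Its nested histogram is the tuple of theirs.
- A *counting node* consists of a hierarchy on $X_1$ and its copies along $\phi_2,\dots,\phi_n$. Its group is generated by their groups and all aligned permutations. Its nested histogram is the multiset of theirs.

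The group of a hierarchy is a *counting group*.

A hierarchy is *flat* if it is a list of counting nodes, called *partitions*, whose children are lists of agents, called *squads*. The model of [15] is the flat case with squads of size one.

**Lemma 1.** *Let $H$ be the group of a hierarchy. Two labellings have the same nested histogram if and only if they lie in the same $H$-orbit. The stabiliser in $H$ of any labelling is again a counting group.*

Thus $r_k(H)$ is the number of nested histograms over $k$ labels. Let $\mathit{Mul}(h)$ be the number of labellings with nested histogram $h$. It is the product of the children's numbers, multiplied at a counting node by the multinomial coefficient of the multiset.

### 3.2 Nested Policy Counting

A hierarchy is *sound* for $M$ at horizon $\tau$ if $F$ is invariant under its group $H$. This holds at every horizon if $H\le G(M)$.

**Algorithm 1** (Nested Policy Counting)

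1. Set $V[h]\gets0$ for each nested histogram $h$ of joint policies.
2. For each nested histogram $z$ of pairs $(\boldsymbol\pi,\boldsymbol w)$:
   - choose a pair with histogram $z$, and let $h$ be the histogram of its $\boldsymbol\pi$;
   - add $F(\boldsymbol\pi,\boldsymbol w)\,\mathit{Mul}(z)/\mathit{Mul}(h)$ to $V[h]$.
3. Return a joint policy whose histogram maximises $V$.

**Theorem 1.** *Given a sound hierarchy with group $H$, Alg. 1 returns an optimal joint policy using $r_{k_\tau}(H)\cdot\mathrm{poly}(N,|S|,k_\tau)$ arithmetic operations and look-ups.*

Appendix B.1 proves Lemma 1 and Thm. 1. The harder question is whether a good hierarchy exists. Agents may sit on rings, grids, or finite geometries, and exchanging two agents of one type may force a rearrangement of several other types.

## 4 Closing the Case by Labelling Agents

We show that a bounded number of labels removes all such complications. We then pay for these labels with a slightly longer horizon.

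### 4.1 A Structure Theorem

**Theorem 2.** *For every permutation group $G$ on $I$ and every $q\ge2$, there are a labelling $c:I\to[36q]$ and a counting group $H$ with*

$$G_c\le H\le G^{(q)}.$$

*Consequently,*

$$r_k(H)\le r_{36qk}(G)\qquad\text{for every }k. \tag{2}$$

*If $G$ is $q$-closed, then $G_c$ is itself a counting group. Given generators of $G$, a hierarchy for $H$ can be found by a Las Vegas algorithm in expected time $\exp((\log N)^{O(1)})\cdot\mathrm{poly}(\log q)$.*

For $G=G(M)$ and $q=\max(a,o)$, a single hierarchy is therefore sound at all horizons and satisfies $r_k(G)\le r_k(H)\le r_{36qk}(G)$ for all $k$.

The proof, in App. B.2 and B.3, merges agents into larger and larger units. At each step, either some units are freely interchangeable and are counted, or a few labels remove the symmetry among them. A merged unit can encode more labels than its parts. This surplus pays for the later steps, so the number of labels per agent does not grow with the number of steps.

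Both nesting and extra labels are needed. Appendix C shows that flat hierarchies cannot satisfy Eq. (2), and that its right-hand side cannot be replaced by a fixed power of $r_k(G)$.

### 4.2 Completeness Results

The next theorem compares nested counting with the full automorphism group of an individual model.

**Theorem 3.** *For all $a,o\ge2$ there is a $\tau_0$ with the following property. For every DecPOMDP $M$ with these range sizes and every $\tau\ge\tau_0$, there is a hierarchy that is sound at all horizons up to $\tau$ and whose group $H$ satisfies*

$$C_\tau(M)\;\le\;r_{p_\tau}(H)\;\le\;r_{k_\tau}(H)\;\le\;C_{\tau+2}(M).$$

The proof is in App. B.4. It uses longer policies as the extra labels, chosen so that no renaming of actions or observations can confuse them.

Suppose that, in some family of models with fixed $a$ and $o$, automorphisms leave polynomially many policy classes at each fixed horizon. By Thms. 1 and 3, Alg. 1 then solves the family in time polynomial in $N$ and $|S|$ at each fixed horizon. The hierarchy is part of the input here, as the partition is in [15]. We also obtain a characterisation of the groups that guarantee tractability.

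**Corollary 1.** *For a family of groups $G_N$ on $N$ agents, the following are equivalent.*

1. *For all fixed $a,o,\tau$, some deterministic procedure solves every DecPOMDP with $G_N\le G(M)$ using a number of look-ups polynomial in $N$ and $|S|$.*
2. *For every fixed $k$, the number $r_k(G_N)$ is polynomially bounded in $N$.*
3. *For all fixed $a,o,\tau$, there are hierarchies with which Alg. 1 solves all these DecPOMDPs in time polynomial in $N$ and $|S|$.*

The procedure in the first item may depend on $G_N$ and use unlimited computation.

## 5 Compact Models and Explosions

The explosion in [5] concerned a model of polynomial size, and [15] removed it by changing the encoding. We now ask whether a symmetry that makes the model compact always makes planning tractable. It does if all agent types are large, and in that case the partition assumption is forced, up to forming squads of bounded size.

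**Theorem 4.** *For all integers $u\ge1$ and $q\ge2$ there is a $K$ with the following property. Let $G$ be $q$-closed, and let $\nu$ be the size of its smallest orbit on $I$. If $r_2(G)\le\nu^u$, then $G$ contains the group of a flat hierarchy with at most $K$ partitions and squads of size at most $K$.*

Appendix B.5 gives the proof. The transitive case is close to the setting analysed for circuits in [3].

The hypothesis holds for $G(M)$ if the reduced reward table has polynomial size and each type has at least $N^\varepsilon$ agents for a fixed $\varepsilon>0$. There are then at most $(N+1)^{Kk^K}$ nested histograms over $k$ labels, so planning is polynomial at every fixed horizon. Counting squads corresponds to the exchangeable decompositions of bounded width in [18]. Theorem 4 is thus also a converse to that sufficient condition.

With small types, a compact model can be hard under every encoding of the policies. We use the Exponential Time Hypothesis (ETH), which implies that Clique on $v$ vertices has no $2^{o(v)}$-time algorithm [12].

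**Theorem 5.** *Fix an integer $d\ge2$ and $\varepsilon>0$. Consider DecPOMDPs with $a=o=2$ and horizon $2d$, given by a hierarchy and tables over its nested histograms of total size polynomial in $N$. Under ETH, their maximum expected utility cannot be computed in time $2^{O((\log N)^{d-\varepsilon})}$. In particular, there is no polynomial-time algorithm at horizon $4$.*

The reduction in App. B.6 uses teams that spell out the vertices of a clique through their action counts.

## 6 Conclusion

Nested counting accounts for all the tractability in agent numbers that reduction by symmetry provides at fixed horizons. After the agents are marked with a bounded number of labels, every symmetry group of a DecPOMDP is a counting group. For compact models with large agent types, boundedly many partitions of bounded squads suffice. With small types, the explosion can be unavoidable.

The exponents involved remain large. It is also open whether a hierarchy satisfying Eq. (2) can be found in polynomial time, and whether approximate symmetries admit a similar structure theorem.

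## A Facts on Permutation Groups

We use the following published results. The cited proofs of the first two rely on the classification of finite simple groups.

- **(F1)** A primitive group of degree $n$ that does not contain $A_n$ has a $4$-labelling with trivial stabiliser [8,21]. The proportion of its $2$-labellings with trivial stabiliser tends to $1$ as $n\to\infty$ [6].
- **(F2)** Such a group has order less than $50n^{\sqrt n}$ [16].
- **(F3)** A subgroup of a direct product of non-abelian finite simple groups that projects onto each factor is a direct product of full diagonal subgroups, one for each part of some partition of the factors [20].
- **(F4)** Given generators of a group of degree $N$, its order, its blocks, their stabilisers, and a minimal normal subgroup can be found in polynomial time, each block being specified by points it must contain (see [14]). The stabiliser of a labelling can be found in time $\exp((\log N)^{O(1)})$ [1].

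We also use three textbook facts. A minimal normal subgroup is a direct product of isomorphic simple groups. For $n\ge7$, every automorphism of $A_n$ is induced by $S_n$. A transitive group generated by $3$-cycles is alternating.

We write $G[X]$ for the subgroup of $G$ that fixes every point outside $X$. We write $\mathrm{Alt}(Y)$ for the alternating group on $Y$, fixing all other points.

## B Full Proofs

### B.1 Proofs of Lemma 1 and Theorem 1

Lemma 1 follows by induction, and only counting nodes need an argument. The group of such a node acts independently within the children and permutes them arbitrarily. Its orbits therefore correspond to multisets of the children's orbits.

To find the stabiliser of a labelling $x$, sort the children into classes by nested histogram. Within a class, adjust the bijections by elements of the children's groups so that they preserve $x$. The stabiliser is then the group of a list with one counting node per class, built on the children's stabilisers.

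For Thm. 1, fix an orbit $h$ of joint policies. By soundness, $U$ is constant on $h$. The pairs $(\boldsymbol\pi,\boldsymbol w)$ with $\boldsymbol\pi\in h$ form a union of orbits $z$. Summing $F$ over these pairs gives

$$\mathit{Mul}(h)\,U(h)=\sum_z\mathit{Mul}(z)\,F(z),$$

so $V[h]=U(h)$. Nested histograms can be listed bottom-up. After removing nodes with one child, the hierarchy has fewer than $2N$ nodes, and none has more histograms than the root. The runtime bound follows. ∎

### B.2 Two Lemmas

The first lemma passes from even permutations to all permutations.

**Lemma 2.** *Let $G$ be $q$-closed and contain all even aligned permutations of $X_1,\dots,X_n$, where $n\ge3$. If $G[X_1]$ has fewer than $n$ orbits on the $q$-labellings of $X_1$, then $G$ contains all aligned permutations.*

*Proof.* Put $W=\prod_jG[X_j]$. On each single $X_j$, any aligned permutation agrees with an even one. Hence the groups $G[X_j]$ correspond under the bijections, and every aligned permutation normalises $W$.

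Let $x$ be a $q$-labelling. By the pigeonhole principle, there is a $w\in W$ such that $wx$ is fixed by an aligned transposition $\delta$. For any odd aligned $\sigma$,

$$\sigma x=\sigma w^{-1}\delta wx=(\sigma w^{-1}\sigma^{-1})(\sigma\delta)\,wx\in Gx.$$

Since $x$ was arbitrary and $G$ is $q$-closed, $\sigma\in G$. ∎

The second lemma provides one merging step. Let $\Gamma$ permute a family $\mathcal Y$ of disjoint sets. A labelling $\lambda$ of $\bigcup\mathcal Y$ is *rigid* if every element of $\Gamma_\lambda$ that maps a member of $\mathcal Y$ to itself fixes that member pointwise.

**Lemma 3.** *Let $\Gamma\ne1$ be a finite permutation group. There is a set $Y$ of $n\ge2$ points whose distinct images form a family $\mathcal Y$ of disjoint sets, such that*

- *(a) $\mathcal Y$ has a rigid $6$-labelling, or*
- *(b) $n\ge7$ and $\mathrm{Alt}(Y)\le\Gamma$.*

The use of a minimal normal subgroup, and the last paragraph of Step 3, follow Duyan et al. [9, Sect. 2].

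*Proof.* Assume that (a) fails for every $Y$. By a *block* we mean a subset of an orbit that has at least two points and whose images are equal or disjoint. Let $\Gamma^Y$ be the group induced on a block $Y$ by its setwise stabiliser.

*Step 1: No $\Gamma^Y$ has a $6$-labelling with trivial stabiliser.* Otherwise, putting such a labelling on each image of $Y$ would give (a). In particular, every block has at least seven points. If $Y$ is a minimal block, then $\Gamma^Y$ is primitive and so contains $\mathrm{Alt}(Y)$ by (F1).

*Step 2: No two blocks meet in exactly one point.* Suppose that $Y$ and $Z$ do, with $|Y|\le|Z|=m$. Their images form partitions $\mathcal Y$ and $\mathcal Z$ of one orbit. By transitivity, a member of $\mathcal Y$ meets a member of $\mathcal Z$ in at most one point.

Join two members of $\mathcal Z$ if they meet a common member of $\mathcal Y$. This graph has maximum degree less than $m^2$, so it has a proper colouring with $m^2$ colours. There are $\binom{m+3}{3}\ge m^2$ histograms of $m$ points over four labels. Assign a different histogram to each colour, and label each member of $\mathcal Z$ accordingly. The points of any member of $\mathcal Y$ now lie in members of $\mathcal Z$ with pairwise different histograms. The labelling is rigid, a contradiction.

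It follows that a non-empty intersection of two blocks is a block. Hence a block contains every minimal block that it meets.

*Step 3: Let $D$ be a minimal normal subgroup of $\Gamma$, and let $Z$ be a $D$-orbit with $|Z|\ge2$. Then $D$ induces $\mathrm{Alt}(Z)$ on $Z$.* The set $Z$ is a block. Put $E=\Gamma^Z$ and fix a minimal block $Y\subseteq Z$.

Let $V\ne1$ be a normal subgroup of $E$. Its orbits are blocks, so one of them contains $Y$. The stabiliser of $Y$ in $V$ therefore induces a transitive normal subgroup of $\Gamma^Y$, which contains $\mathrm{Alt}(Y)$. Thus no two non-trivial normal subgroups of $E$, equal or not, commute elementwise.

Consequently, $E$ has a unique minimal normal subgroup, and the image $D^Z$ of $D$ is non-abelian. Being normal and a direct product of non-abelian simple groups, $D^Z$ is a product of minimal normal subgroups of $E$. So it is the unique one, and every non-trivial normal subgroup of $E$ is transitive.

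Take a maximally coarse $E$-invariant partition of $Z$ with $m\ge2$ parts. The action on the parts is primitive. It is also faithful, since its kernel is intransitive. By Step 1 and (F1), $m\ge7$ and $E$ acts as $A_m$ or $S_m$. Suppose that the parts are not singletons. Then each has at least seven points and is permuted transitively by $A_{m-1}$ or $S_{m-1}$, so it has at least $m-1$ points. Marking $0,1,\dots,m-1$ points in the respective parts gives a labelling with trivial stabiliser, contrary to Step 1. The parts are therefore singletons, and $D^Z=\mathrm{Alt}(Z)$.

*Step 4: Conclusion.* By Step 3, $D=D_1\times\dots\times D_r$ with $D_j\cong A_n$ for some $n\ge7$. Every non-trivial $D$-orbit has $n$ points, and exactly one factor acts non-trivially on it.

Divide the points moved by $D$ into *rows*, two points being in the same row if they have the same stabiliser in $D$. The group $\Gamma$ permutes the rows, and a row meets each $D$-orbit at most once.

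If a row had two points in one $\Gamma$-orbit, its intersection with that orbit would be a block meeting a $D$-orbit in exactly one point. Step 2 excludes this. So the points of a row lie in different $\Gamma$-orbits, and the constant labelling is rigid for the images of that row. As (a) fails, every row is a singleton.

All transitive actions of $A_n$ on $n\ge7$ points are equivalent. Two non-trivial orbits of $D_1$ would therefore contain points with the same stabiliser in $D$. Hence $D_1$ has just one non-trivial orbit $Z$, and $D_1=\mathrm{Alt}(Z)$. This is (b). ∎

### B.3 Proof of Theorem 2

Put $\bar G=G^{(q)}$. We use a standard device from symmetry breaking: inequivalent labellings of a block serve as labels one level higher (see [19]).

A *stage* consists of a group $L\le\bar G$, an $L$-invariant partition $\mathcal P$ of $I$ into *units*, and an $L$-invariant function $t$ from units to positive integers, subject to three conditions.

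- **(S1)** Each unit $X$ carries a hierarchy with group $H_X\le L[X]$. Every element of $L$ that maps $X$ to itself agrees on $X$ with an element of $H_X$.
- **(S2)** The group $\bar G[X]$ has at most $t(X)$ orbits on the $q$-labellings of $X$.
- **(S3)** For every labelling $\mu$ of the units with $\mu(X)\in[36t(X)]$, there is a labelling $c:I\to[36q]$ with $G_c\le L_\mu$.

By (S1), $H_X=L[X]$, and the kernel of the action of $L$ on $\mathcal P$ is $B=\prod_XH_X$. The first stage has $L=G$, singleton units, and $t=q$.

Let $\Gamma$ be the group induced by $L$ on $\mathcal P$. If $\Gamma=1$, then $L=B$ is a counting group. Taking $H=L$ and a constant $\mu$ in (S3) gives $G_c\le H\le\bar G$, as required.

Otherwise, Lemma 3 gives a family $\mathcal Y$ of sets of $n\ge2$ units. Merge each $Y\in\mathcal Y$ into one unit, also written $Y$, and call the new partition $\mathcal P'$. We construct a stage $(L',\mathcal P',t')$ in which unmerged units keep their hierarchy and their value of $t$. Since the number of units decreases, the process ends.

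**Rigid merging.** Suppose that $\lambda$ is a rigid $d$-labelling of the units to be merged. Suppose also that $t'$ is constant on $\mathcal Y$, satisfies (S2), and obeys

$$\prod_{X\in Y}\lfloor36t(X)/d\rfloor\ge36\,t'(Y). \tag{3}$$

We claim that $L'=L_\lambda$ gives a stage.

We have $B\le L'$. An element of $L'$ that stabilises $Y$ stabilises each of its old units. So (S1) holds if $Y$ carries the list of their hierarchies.

For (S3), choose one member $Y_0$ from each $L'$-orbit on $\mathcal Y$. By Eq. (3), the labels in $[36t'(Y_0)]$ can be encoded injectively as functions $\eta$ on the old units of $Y_0$ with $\eta(X)\in[\lfloor36t(X)/d\rfloor]$. Carry this encoding to $gY_0$ along $g\in L'$. By rigidity, the result does not depend on the choice of $g$.

Given a labelling $\mu'$ of $\mathcal P'$, encode each $\mu'(Y)$ in this way and set

$$\mu(X)=\lambda(X)+d\,(\eta(X)-1)\in[36t(X)].$$

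On unmerged units, set $\mu=\mu'$. An element of $L_\mu$ preserves $\lambda$, so it lies in $L'$. It also preserves $\eta$, and hence $\mu'$. Thus $L_\mu\le L'_{\mu'}$, and (S3) carries over.

**Case 1: Lemma 3(a) holds.** Take $d=6$ and $t'(Y)=\prod_{X\in Y}t(X)$. Condition (S2) holds because $\bar G[Y]$ contains $\prod_{X\in Y}\bar G[X]$. Equation (3) holds because $6^n\ge36$.

**Preparation for Lemma 3(b).** Let $Y=\{X_1,\dots,X_n\}$ be any member of $\mathcal Y$. Its units share one value $t$. Choose $g_j\in L$ with $g_jX_1=X_j$ and $g_1=1$, and let $\phi_j$ be the restriction of $g_j$ to $X_1$. By (S1), the maps from $X_i$ to $X_j$ induced by $L$ are exactly

$$\phi_j\,h\,\phi_i^{-1},\qquad h\in H_{X_1}. \tag{4}$$

For an even $\theta$, choose $g\in L$ that induces $\theta$ on $Y$ and stabilises all other units. By Eq. (4) and (S1), $\hat\theta^{-1}g\in B$. So $L$ contains all even aligned permutations.

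Conjugation by $g_j$ identifies the orbits of $\bar G[X_j]$ on $q$-labellings with those of $\bar G[X_1]$. Up to $\bar G[Y]$, a $q$-labelling of $Y$ is therefore determined by a sequence of $n$ such orbits, taken up to even permutations. This gives at most $2\binom{n+t-1}{n}$ orbits of $\bar G[Y]$. The factor $2$ disappears if $\bar G$ contains all aligned permutations.

**Case 2: Lemma 3(b) holds and $n\le t$.** Give the units of each $Y$ distinct labels, so that $d=n$. Put $t'(Y)=2\binom{n+t-1}{n}$. Since $n!\ge(n/e)^n$,

$$t'(Y)\le\frac{2(2t)^n}{n!}\le2\Big(\frac{6t}{n}\Big)^n,\qquad\text{while}\qquad\Big\lfloor\frac{36t}{n}\Big\rfloor^n\ge\Big(\frac{35t}{n}\Big)^n.$$

Equation (3) follows from $(35/6)^n\ge72$, so rigid merging applies.

**Case 3: Lemma 3(b) holds and $n>t$.** By (S2) and Lemma 2, $\bar G$ contains all aligned permutations. Make $Y$ a counting node over the hierarchy of $X_1$. Its group $H_Y$ lies in $\bar G$, and $t'(Y)=\binom{n+t-1}{n}$ satisfies (S2).

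By Eq. (4), $H_Y$ consists of the permutations that are supported on $Y$, permute its old units, and agree on each old unit with some element of $L$. This description has two consequences. First, $L$ normalises $B'=\prod_{Z\in\mathcal P'}H_Z$. Second, an element of $L$ that stabilises $Y$ agrees on $Y$ with an element of $H_Y$. So $L'=LB'$ is a subgroup of $\bar G$ that satisfies (S1) and preserves $t'$.

For (S3), the number of multisets of $n$ labels from $[36t]$ is

$$\frac1{n!}\prod_{j=0}^{n-1}(36t+j)\ge\frac{36}{n!}\prod_{j=0}^{n-1}(t+j)=36\,t'(Y).$$

Encode $\mu'(Y)$ as the multiset of the labels $\mu$ on the old units of $Y$, using the same injection for all $Y$. Set $\mu=\mu'$ on unmerged units. Then $L_\mu\le L'_{\mu'}$, and (S3) carries over. This completes the construction of $H$ and $c$.

**Consequences.** For $k$-labellings $x$ and $y$, the $36qk$-labellings $(c,x)$ and $(c,y)$ are $G$-equivalent exactly when $x$ and $y$ are $G_c$-equivalent. Hence $r_k(H)\le r_k(G_c)\le r_{36qk}(G)$. If $G$ is $q$-closed, then $G_c\le H\le G$ gives $G_c=H_c$, which is a counting group by Lemma 1.

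**Runtime.** There are fewer than $N$ steps. Each keeps $t(X)\le q^{|X|}$, so the numbers have polynomial length.

To carry out Lemma 3, first test whether two distinct minimal blocks meet, and whether some minimal block has at most six points or fails to induce its alternating group. If neither happens, examine the orbits and rows of a minimal normal subgroup as in Steps 3 and 4. By (F4), this takes polynomial time.

Every labelling needed for (a) is explicit, except the one supplied by (F1). There, a random $6$-labelling has trivial stabiliser with probability at least an absolute constant, by the two parts of (F1). Testing it, and computing $L_\lambda$, takes quasi-polynomial time by (F4). ∎

### B.4 Proofs of Theorem 3 and Corollary 1

Let $G$ be the group of agent permutations that occur in an automorphism whose $\alpha_i$ and $\beta_i$ are all identities. Substituting $\gamma(s^t)$ for $s^t$ in Eq. (1) shows that $F$ is $G$-invariant at every horizon.

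Apply Thm. 2 with $q=k=k_\tau$. On labellings with at most $k$ labels, every $H$-orbit lies in a $G$-orbit. This gives soundness up to horizon $\tau$, and also $C_\tau(M)\le r_{p_\tau}(H)$. The middle inequality holds because $p_\tau\le k$. By Eq. (2), it remains to prove

$$r_{36k^2}(G)\le C_{\tau+2}(M). \tag{5}$$

The group $\Lambda=\mathrm{Sym}(A)\times\mathrm{Sym}(O)$ acts on local policies of horizon $\tau+2$. Consider a policy fixed by a non-identity element $(\alpha,\beta)$.

- If $\beta$ is the identity, the policy never uses an action moved by $\alpha$.
- If $\beta(y)\ne y$ for some observation $y$, the sub-policy after $y$ determines the sub-policy after $\beta(y)$.

In either case, the proportion of fixed policies tends to $0$ as $\tau$ grows. For large $\tau$, at least half of all policies therefore have trivial stabiliser in $\Lambda$. They form at least $p_{\tau+2}/(2\,a!\,o!)$ orbits. Since $p_{\tau+2}\ge p_\tau^4$ and $p_\tau\ge2^{o^{\tau-1}}$, this number is at least $36p_\tau^2o^{2\tau-2}=36k^2$ for all $\tau\ge\tau_0(a,o)$.

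Choose one policy from each of $36k^2$ such orbits, and regard the chosen policies as labels. Suppose that an automorphism maps one joint policy made of chosen policies to another. Then each $(\alpha_i,\beta_i)$ maps a chosen policy to a chosen policy, so it is the identity. The two joint policies are thus $G$-equivalent, which proves Eq. (5). ∎

For Cor. 1, assume item 1. Take one state, horizon $1$, and $a=k$, with reward $1$ on a single unknown orbit of joint actions and reward $0$ elsewhere. Finding an optimal joint action takes at least $r_k(G_N)-1$ look-ups in the worst case, which gives item 2.

Given item 2, apply Thm. 2 with $q=\max(a,o)$. Then $H\le G_N^{(q)}\le G(M)$, and Thm. 1 with Eq. (2) gives item 3. Item 3 implies item 1. ∎

### B.5 Proof of Theorem 4

We have $N<r_2(G)\le\nu^u$. If $\nu$ is bounded in terms of $u$ and $q$, then so is $N$, and singleton partitions suffice. So assume that $\nu$ is sufficiently large. We view $2$-labellings as subsets of $I$. The size of a subset within each orbit is invariant, so $G$ has at most $u$ orbits on $I$.

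*Cells and regions.* Suppose that an orbit $\Delta$ has an invariant partition into $m$ parts of size $b$. The multiset of the sizes of a subset within the parts is invariant, so $\binom{m+b}{b}\le|\Delta|^u$. If both $m$ and $b$ exceeded $2u$, the left-hand side would be at least

$$\frac{\max(m,b)^{2u+1}}{(2u+1)!}\ge\frac{|\Delta|^{u+1/2}}{(2u+1)!},$$

which is impossible for large $\nu$.

A maximal chain of invariant partitions of $\Delta$ therefore has two consecutive members of the following kind. The finer has parts of size at most $2u$, which we call *cells*. The coarser has at most $2u$ parts, which we call *regions*. The stabiliser of a region acts primitively on its $n\ge\nu/(4u^2)$ cells.

*Alternating groups.* There are at most $2u^2$ regions in total. The normal subgroup $G_1$ that stabilises all of them has index at most $(2u^2)!$. Hence $r_2(G_1)\le(2u^2)!\,\nu^u=O(n^u)$.

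Considering unions of cells in one region shows that $G_1$ induces a group of order at least $2^n/O(n^u)$ on these cells. By (F2), the primitive group on the cells contains $A_n$. So does its non-trivial normal subgroup induced by $G_1$. The commutator subgroup $G_2$ of $G_1$ thus induces exactly $A_n$.

Apply (F3) to the action of $G_2$ on all cells. As automorphisms of $A_n$ come from $S_n$, each diagonal factor matches up the cells of its regions. Merge matched cells into squads. We obtain at most $2u^2$ *pools* of squads, each squad having at most $b_0=4u^3$ agents. On the squads, $G_2$ induces the direct product of the alternating groups of the pools.

*Alignment.* Fix a prime $\ell>b_0$. For any $\ell$ squads of one pool, choose $g\in G_2$ that permutes them cyclically and stabilises all other squads. Then $h=g^{b_0!}$ still permutes these squads cyclically, fixes every agent outside them, and has order $\ell$.

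Cover all but fewer than $\ell$ squads of the pool with at least two sets of $\ell$ squads that share one squad $X_1$ and are otherwise disjoint. Let $h_1,h_2,\dots$ be the corresponding elements. Define the bijections from $X_1$ to the covered squads by restricting powers of the $h_j$. Every $h_j$ is then an aligned permutation.

For $i\ne j$ and $0<e,f<\ell$, the only squad moved by both $h_i^e$ and $h_j^f$ is $X_1$. So $h_i^eh_j^fh_i^{-e}h_j^{-f}$ is an aligned $3$-cycle on $X_1$, $h_i^eX_1$, and $h_j^fX_1$. These $3$-cycles generate a transitive group on the covered squads, and hence all even aligned permutations.

For large $\nu$, more than $q^{b_0}$ squads are covered. By Lemma 2, $G$ contains all aligned permutations. The covered squads of each pool form one partition, and the at most $2u^2\ell b_0$ remaining agents form singleton partitions. ∎

### B.6 Proof of Theorem 5

Take a graph with $v$ vertices and a target clique size $n$ with $2\le n\le v$. Choose a prime $m=O(v^{1/d})$ with $m\ge\max(2d-1,v^{1/d})$.

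*Words.* Assign to each vertex a different polynomial of degree less than $d$ over $\mathbb F_m$. The *word* of the vertex lists the values of this polynomial at $2d-1$ fixed distinct points, with the field elements named $1,\dots,m$. Different words agree in fewer than $d$ positions.

The *trace* of a multiset of vertices lists, for each position, the multiset of their letters. The trace of a pair determines the pair. Indeed, if $\{x',y'\}$ and $\{x,y\}$ have the same trace, then the word of $x'$ agrees with that of $x$ or $y$ in at least $d$ positions. So $x'$ equals that vertex, and $y'$ equals the other.

*The model.* There are $n$ teams of $m$ agents each. There are also $(v+1)^m$ idle agents, whose actions are ignored. Actions and observations lie in $\{0,1\}$.

The actions at step $0$ are ignored, and the next state contains a uniformly random $z\in\{0,1,2\}$. At step $1$, the sensor selects $z$ distinct teams uniformly at random, and their members observe $1$. All other observations, at this and every later step, are $0$.

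At steps $1,\dots,2d-1$, each team *announces* the number of its members taking action $1$. The state records $z$, the step, and the multiset of non-zero announcements from each earlier step. It moves to an absorbing failure state if such a multiset does not have exactly $z$ elements. The reward is $1$ at the last step if the completed record is the trace of a clique with $z$ vertices. All other rewards are $0$.

*Size.* The hierarchy counts the members of each team, counts the teams, and counts the idle agents separately. Over two labels, it has $\binom{n+m}{m}((v+1)^m+1)\le N^2$ nested histograms. There are $O(m^{4d})$ states. The tables thus have size polynomial in $N$ and can be built in time polynomial in $N$, where $\log N=O(v^{1/d}\log v)$.

*Correctness.* Given a clique $x_1,\dots,x_n$, let team $j$ announce the word of $x_j$ if it is selected, and zeros otherwise. This needs no communication: the $i$-th member of a selected team takes action $1$ exactly when $i$ is at most the current letter. The utility is $1$.

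Conversely, take a joint policy of utility $1$. Each team has only two possible observation histories, according to whether it is selected.

- The case $z=0$ forces unselected teams to announce only zeros.
- The case $z=1$ then forces team $j$, when selected, to announce the word of some vertex $x_j$.
- The case $z=2$ forces each pair $\{x_i,x_j\}$ with $i\ne j$ to have the trace of an edge, and hence to be that edge.

So the $x_j$ form a clique of size $n$.

An algorithm with runtime $2^{O((\log N)^{d-\varepsilon})}$ would therefore decide Clique in time $2^{o(v)}$, including the construction of the model. This contradicts ETH. ∎

## C Two Examples

### C.1 Teams: Nesting Is Needed

Let $m$ be even, and let $G$ be the counting group of $n=2^{m/2}$ teams with $m$ members each. Then $r_k(G)\le(n+1)^{(m+1)^k}$, which is quasi-polynomial in $n$ for fixed $k$. For $m\ge2$, the group is $2$-closed, because its orbits on pairs determine the teams. We show that every flat hierarchy with group $H\le G$ has $r_2(H)\ge2^{n/2}$.

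This is clear if $H$ stabilises at least half of the teams. Otherwise, note that swapping two squads of size less than $m$ moves fewer than $2m$ agents and so cannot move a team. Every team that is moved thus lies within a partition whose squads have size at least $m$. Such partitions cover at least $nm/2$ agents.

A partition with $n'$ squads of size $b\ge m$ has $n'\le n$, and so it has at least $2^{bn'}/n'!\ge2^{bn'/2}$ histograms. Hence $r_2(H)\ge2^{nm/4}\ge2^{n/2}$.

### C.2 Rings: Extra Labels Are Needed

Let $\ell\ge7$ be prime, and take $n$ rings of $\ell$ agents. Let $G$ permute the rings and rotate each one independently. This group is $2$-closed: the orbit of $\{0,1\}$ determines the rings as cycles, and the orbit of $\{0,1,3\}$ excludes reflections. As a polynomial in $n$, the number $r_2(G)$ has degree $(2^\ell+2\ell-2)/\ell-1$.

In a counting group, any two agents of one orbit are swapped by some element. No element of $G$ swaps two agents of one ring. So if $H\le G$ is a counting group, each of its orbits meets each ring at most once. For suitable bijections, $H$ then consists of aligned permutations of the rings, and

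$$r_2(H)\ge\binom{n+2^\ell-1}{n}.$$

This bound has degree $2^\ell-1$ in $n$. The ratio of the two degrees is unbounded as $\ell$ grows, so no fixed power of $r_2(G)$ bounds $r_2(H)$.
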